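# The Exact Width for Least Squares Training of Deep Quadratic Convolutional Neural Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines how many filters a convolutional network with quadratic activations needs for its training to reduce to least squares, at every depth and in every input dimension $d$. Let $\rho$ be the number of nonconstant monomials, counted up to translation, that the architecture can produce. For all inputs above an explicit size, the answer is $\rho+d$, whatever the number of samples. With $\rho+d$ filters per layer, almost every choice of hidden weights is completed to a global minimizer, for every data set, by one pseudoinverse, and the loss has no spurious valleys. With fewer filters, no choice of hidden weights works for every data set. For $d\ge2$ and filters of side at least 3, training the filters does not lower the threshold: every narrower network misses almost every function in the least squares model and has a spurious valley for some data set. For $3\times3$ filters the threshold is 16 for 2-layer networks and 3734 for 3-layer networks.

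## I. INTRODUCTION

A network is easier to certify when it has an explicit input-output equation and its optimal weights are given by a formula. Quadratic activations provide both for 2-layer networks. The authors of [1] showed that regularized training of such networks is a semidefinite program. The authors of [2] showed that, without regularization, a sufficiently wide 2-layer quadratic convolutional neural network (CQNN) is a banded quadratic form that can be fitted by least squares. They also described the pattern produced by higher-dimensional convolutions and pointed to deeper networks as the next step.

The formulation in [2] eliminates the filters, and the bound in [1] on the number needed to realize its solution grows with the input size. This leaves open which networks of a given width and depth can be trained by least squares.

This paper gives the exact threshold. Theorem 1 shows that closed-form global training with fixed filters is possible if and only if there are at least $\rho+d$ filters per layer. Theorem 2 shows that, for multidimensional inputs, the same integer decides whether a fully trained network can always match the least squares fit, and whether its loss is always free of spurious valleys. Counting weights does not predict this. For large inputs, a network with $\rho+1$ filters already has more output weights than the least squares model has coefficients.

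Polynomial networks that fill a linear space were studied in the fully connected case in [3], [4]. The geometry of single-channel and group convolutional networks was studied in [5], [6]. Spurious valleys of shallow networks were related to width in [7], [8]. The guarantees for deep networks in [9], [10] require a layer with at least as many neurons as samples. No exact threshold of the present kind appears to have been published for deep nonlinear convolutional networks.

The count "rank plus dimension" goes back to Forster's bound on the generators of a module [11]. The closest result in system theory is [12], which shows that a generic $m\times\rho$ polynomial matrix in $d$ variables has a finite impulse response left inverse if and only if $m\ge\rho+d$. Here the matrix is generated by a network and can be adapted to the target, while the boundary of the input fixes the support of the inverse.

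Section II contains the preliminaries. Section III writes a deep CQNN as a filter bank. Section IV gives the least squares solution, and Section V treats narrower networks. Section VI evaluates the threshold in examples.

## II. PRELIMINARIES

### A. Deep Quadratic Convolutional Neural Networks

Write $[k]=\{0,\dots,k-1\}$. The input is an array $x=(x_s)$ indexed by sites $s\in[n]^d$. The network has $L\ge1$ convolutional layers followed by an affine output layer. Each convolutional layer has $m$ filters of side $f\ge2$, stride 1 and no padding. Put
$$R_l=l(f-1)+1,\qquad R=R_L,\qquad K=n-R+1.$$
With $\sigma(z)=az^2+bz+c$, $a\ne0$, and $h^0_{1,s}=x_s$, the network is
$$h^l_{j,s}=\sigma\Big(\beta^l_j+\sum_i\sum_{t\in[f]^d}w^l_{j,i,t}\,h^{l-1}_{i,s+t}\Big),\qquad
\hat y(x)=\alpha_0+\sum_{j=1}^m\sum_{k\in[K]^d}\alpha_{j,k}\,h^L_{j,k}.\tag{1}$$
The hidden weights $w,\beta$ are denoted by $W$. The set of all polynomials $\hat y$ is denoted by $\Sigma_m$. Corollary 2 covers the variant used in [2], which has unit-norm filters and no biases.

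The training problem for data $(x^i,y_i)$ is
$$\inf_{W,\alpha}\;J(W,\alpha),\qquad J(W,\alpha)=\sum_{i=1}^N\big(\hat y(x^i)-y_i\big)^2.\tag{2}$$
A *spurious valley* is a connected component of a set $\{J<\delta\}$ on which the infimum of $J$ exceeds the value of (2). No continuous descent path that starts in it approaches that value.

### B. Facts from Algebraic Geometry

Let $Y=(\mathbb P^1)^d$ over $\mathbb C$. For $e\in\mathbb Z^d$, the sections of the line bundle $\mathcal O(e)$ are the polynomials of degree at most $e_k$ in each variable $z_k$. Its higher cohomology vanishes if all $e_k\ge-1$.

Let $\mathcal E=\bigoplus_{i=1}^\rho\mathcal O(e_i)$, with $\rho\ge2$ and all entries $e_{ik}\ge0$. The projective bundle $X=\mathbb P(\mathcal E)$ is smooth and irreducible of dimension $r=\rho+d-1$. The sections of $\mathcal O_X(1)$ have no common zero. The following standard facts will be used.

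**(F1)** [13, Ex. III.8.4] For a line bundle $A$ pulled back from $Y$,
$$H^q(X,\mathcal O_X(j)\otimes A)=\begin{cases}
H^q(Y,\operatorname{Sym}^j\mathcal E\otimes A),& j\ge0,\\
0,&-\rho<j<0,\\
H^{q-\rho+1}\big(Y,(\operatorname{Sym}^{-j-\rho}\mathcal E\otimes\det\mathcal E)^\vee\otimes A\big),& j\le-\rho.
\end{cases}$$

**(F2)** [14, Ch. 3] If $r$ sections of $\mathcal O_X(1)$ have a finite zero scheme, its length $\Delta$ is the coefficient of $t_1\cdots t_d$ in $\prod_i\big(1-\sum_ke_{ik}t_k\big)^{-1}$.

**(F3)** [15, App. B] If the zero scheme $Z$ of $m$ sections is empty or has codimension $m$, their Koszul complex resolves the ideal sheaf $\mathcal I_Z$. Furthermore, let $0\to C_m\to\dots\to C_1\to\mathcal F\to0$ be exact. If $H^{j-1}(C_j)=0$ for $j\ge2$, then $H^0(C_1)\to H^0(\mathcal F)$ is onto. If $H^j(C_j)=0$ for $j\ge1$, then $H^1(\mathcal F)=0$.

**(F4)** [16, Secs. 2.8, 9.3] A semialgebraic set has the same dimension as its Zariski closure. The union of a $p$-dimensional semialgebraic family of subspaces of dimension at most $q$ has dimension at most $p+q$.

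## III. DEEP CQNN FORMULATED AS A FILTER BANK

The *extent* of a monomial in direction $k$ is the largest difference between the $k$-th coordinates of its sites. The monomials of *level* 0 are $1$ and the variables $x_s$, $s\in\mathbb Z^d$. A monomial has level $l$ if it is a product of two monomials of level $l-1$ and all its extents are at most $l(f-1)$. A monomial of level $l$ also has every higher level.

By induction on $l$, each of the following operations preserves level $l$:

- passing to a divisor;
- applying to all sites a map that increases no coordinate difference;
- for a monomial of extent zero in direction $d$, moving some of its factors one step up in that direction.

A *shape* is a nonconstant monomial of level $L$ whose smallest coordinate in each direction is zero. Let $\mu_1,\dots,\mu_\rho$ be the shapes, and let $e_{ik}$ be $R-1$ minus the extent of $\mu_i$ in direction $k$. Define
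$$E=\sum_{i=1}^\rho e_{ik},\qquad n_0=E+d(R-1).\tag{3}$$
The number $E$ is positive and, by symmetry, independent of $k$. The numbers $\rho$, $E$ and $n_0$ depend only on $L$, $f$ and $d$. For $L=1$ the shapes are a variable, its square, and one product for each pair of nonzero offsets $\pm t$, so
$$\rho=\frac{(2f-1)^d+3}{2},\qquad E=\frac{(f-1)^2(2f-1)^{d-1}+3(f-1)}{2}.\tag{4}$$

Let $\mathcal P$ be the real span of the monomials of level $L$ with sites in $[n]^d$. Counting the translates of each shape gives
$$\dim\mathcal P=1+\sum_{i=1}^\rho\prod_{k=1}^d(K+e_{ik}).\tag{5}$$
The deep counterpart of the least squares problem in [2] is
$$\min_{g\in\mathcal P}\;\sum_{i=1}^N\big(g(x^i)-y_i\big)^2.\tag{6}$$
A finite set of inputs is *unisolvent* if no nonzero element of $\mathcal P$ vanishes on it.

Let $\tau_t$ denote translation by $t$. Let $\mathcal M_l$ and $\mathcal N_l$ be the sets of monomials with sites in $[R_l]^d$ of levels $l$ and $l-1$, respectively. The definitions give
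$$\mathcal N_l=\bigcup_{t\in[f]^d}\tau_t\mathcal M_{l-1},\qquad
\mathcal M_l=\mathcal N_l\cdot\mathcal N_l,\qquad
\mathcal P=\sum_{k\in[K]^d}\tau_k\operatorname{span}\mathcal M_L.\tag{7}$$
Put $U=\operatorname{span}\mathcal N_L$ and $\nu=\dim U-1$.

**Lemma 1.**

(a) For all weights, $h^L_{j,k}=\tau_k\sigma(u_j)$ with $u_j\in U$. In particular, $\Sigma_m\subseteq\mathcal P$.

(b) If $m\ge\rho$, every tuple $(u_1,\dots,u_m)\in U^m$ occurs.

(c) If $m\ge2^{L-1}$, then $\Sigma_m$ spans $\mathcal P$. For every $m\ge1$, its span has dimension greater than $2^LK^d$.

*Proof.* Part (a) follows from (7) by induction on the layer.

For (b), note that $\sigma(u)+\sigma(-u)=2au^2+2c$. By polarization,
$$\operatorname{span}\big(\{1\}\cup\{\sigma(u):u\in\operatorname{span}\mathcal N_l\}\big)=\operatorname{span}\mathcal M_l.\tag{8}$$
The arguments of $\sigma$ at site $0$ of layer 1 are arbitrary elements of $\operatorname{span}\mathcal N_1$. Suppose the corresponding statement holds in layer $l<L$. By (8), at most $|\mathcal M_l|$ filters give features that span $\operatorname{span}\mathcal M_l$ together with $1$. By (7), the statement then holds in layer $l+1$. Enough filters are available, because $\mu\mapsto x_0\mu$ maps $\mathcal M_l$ injectively to shapes.

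For (c), consider the features $\sigma(\beta+w\,\tau_th+w'\tau_{t'}h')$, where $h$ and $h'$ are computed by separate subnetworks. Their span with $1$ contains $\tau_th$ and $\tau_th\cdot\tau_{t'}h'$. By bilinearity and induction, networks with $2^{L-l}$ filters in layer $l$ span $\mathcal P$.

Finally, a single channel can compute $q(x_k+\beta)$ for a fixed polynomial $q$ of degree $2^L$, any $\beta$ and any $k\in[K]^d$. These functions span a space containing $1$ and all $x_k^j$ with $1\le j\le2^L$. ∎

For $u=(u_1,\dots,u_m)\in U^m$, let $\mathcal S(u)$ be the span of $1$ and all $\tau_k\sigma(u_j)$, $k\in[K]^d$. This is the set of functions available to the output layer.

**Lemma 2.** Let $n\ge n_0$.

(a) If $m=\rho+d$, then $\mathcal S(u)=\mathcal P$ for some $u$.

(b) If $m<\rho+d$, then for every $u$ the codimension of $\mathcal S(u)$ in $\mathcal P$ is at least $\Delta$, and $\Delta\ge E^d$.

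*Proof.* Work modulo constants and complexify, which does not change ranks. Form $\mathcal E$ and $X$ from the numbers $e_{ik}$, and put $A=\mathcal O(K-1,\dots,K-1)$.

Apply the $z$-transform that sends $\tau_t\mu_i$ to $z^t$ in the $i$-th summand of $\mathcal E$. By (F1), it identifies $\operatorname{span}\mathcal M_L$ with $H^0(\mathcal O_X(1))$, and $\mathcal P$ with $H^0(\mathcal O_X(1)\otimes A)$. Let $v_j$ be the section corresponding to $\sigma(u_j)$. The output layer becomes the filter bank
$$H^0(A)^m\to H^0(\mathcal O_X(1)\otimes A),\qquad(\alpha_1,\dots,\alpha_m)\mapsto\sum_j\alpha_j(z)\,v_j,\tag{9}$$
where $\alpha_j(z)=\sum_k\alpha_{j,k}z^k$.

*Choice of filters.* By (8), the sections $\sigma(u)$, $u\in U$, span $H^0(\mathcal O_X(1))$. The value of $\sigma(u)$ at any given point of $X$ is therefore a nonzero polynomial in $u$.

Having chosen $v_1,\dots,v_{j-1}$, take one point in each irreducible component of their common zero set. For a dense set of real $u_j$, the section $v_j$ vanishes at none of these points, so the dimension of the zero set drops. Hence the common zero scheme $Z$ is finite for a dense set of $r$-tuples, and empty for a dense set of $(r+1)$-tuples.

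*Vanishing.* Take such a tuple, with $m=r$ or $m=r+1$, and put
$$C_j=\Lambda^j\mathbb C^m\otimes\mathcal O_X(1-j)\otimes A.$$
By (F3), the sequence $0\to C_m\to\dots\to C_1\to\mathcal I_Z\otimes C_0\to0$ is exact. It will be shown that
$$H^q(C_j)=0\qquad\text{for }1\le j\le m,\quad q\ge\max(1,j-1).\tag{10}$$
For $j\le\rho$ this follows from the first two cases of (F1). For $j>\rho$, the group is a sum of copies of
$$H^{q-\rho+1}\big(Y,(\operatorname{Sym}^{j-1-\rho}\mathcal E\otimes\det\mathcal E)^\vee\otimes A\big),$$
where $q-\rho+1\ge1$ and $j-1-\rho\le d-1$. This bundle is a sum of line bundles whose degree in each direction is at least
$$K-1-E-(d-1)(R-1)=n-n_0-1\ge-1.$$
This proves (10). By (F3), the image of (9) is $H^0(\mathcal I_Z\otimes C_0)$, and $H^1(\mathcal I_Z\otimes C_0)=0$.

*Conclusion.* If $m=r+1$, then $Z$ is empty and (9) is onto, which proves (a).

If $m=r$, the cokernel is $H^0(C_0|_Z)$, which has dimension $\Delta$ by (F2). This holds on a dense set of tuples, and rank cannot increase in a limit. The cokernel therefore has dimension at least $\Delta$ for every tuple. Removing filters can only enlarge it.

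Finally, $(1-t)^{-1}$ dominates $e^t$ coefficientwise. Thus $\Delta$ is at least the coefficient of $t_1\cdots t_d$ in $\exp(E\sum_kt_k)$, which is $E^d$. ∎

## IV. DEEP CQNN FORMULATED AS LEAST SQUARES

For fixed hidden weights, let $H_W$ be the regressor matrix whose $i$-th row consists of $1$ and all $h^L_{j,k}(x^i)$. Its pseudoinverse is denoted by $H_W^\dagger$.

**Theorem 1.** Let $L\ge1$, $d\ge1$, $f\ge2$ and $n\ge n_0$.

(a) If $m\ge\rho+d$, then $\Sigma_m=\mathcal P$. For every $W$ outside a fixed proper algebraic set, and for every data set, the weights $W$ and
$$\alpha=H_W^\dagger y\tag{11}$$
form a global minimizer of (2). The minimum equals that of (6), so no wider network does better. The loss has no spurious valleys.

(b) If $1\le m<\rho+d$, then for every $W$ there is a data set on which (2) attains zero and (11) gives a positive loss.

*Proof.* (a) By Lemmas 1(b) and 2(a), the linear map $\alpha\mapsto\hat y$ is onto $\mathcal P$ for some $W$. One of its maximal minors is therefore a nonzero polynomial in $W$. Wherever this minor does not vanish, minimizing over $\alpha$ solves (6). By Lemma 1(a), the result is a global minimizer of (2).

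The last statement follows from a perturbation argument as in [10]. A component of $\{J<\delta\}$ is open, so it contains a point at which the minor does not vanish. Move $\alpha$ along the segment from this point to (11). By convexity the segment stays in $\{J<\delta\}$, so the component contains a global minimizer.

(b) Let $u$ be the tuple determined by $W$. Then $\Sigma_m\not\subseteq\mathcal S(u)$. For $m\ge2^{L-1}$ this follows from Lemmas 1(c) and 2(b). For smaller $m$ it follows from Lemma 1(c) and $\dim\mathcal S(u)\le mK^d+1$. Label a unisolvent set of inputs by an element of $\Sigma_m\setminus\mathcal S(u)$. ∎

**Remark 1 (Input size).** By (5), $\dim\mathcal P\ge1+\rho K^d+dEK^{d-1}$. The output layer of a network with $\rho+d$ fixed filters can therefore reach all of $\mathcal P$ only if $K\ge E$. The condition $n\ge n_0$ exceeds this necessary condition by only $(d-1)(R-1)$.

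**Remark 2 (Growth with depth).** For fixed $f$ and $d$, $\log\rho=\Theta(L^{d+1})$. The upper bound is $\rho\le(2^L+1)^{R^d}$. For the lower bound, put $l=\lceil L/2\rceil$. Each power $x_s^j$ with $1\le j\le2^l$ has level $l$. Once $(l+1)^d\le2^{L-l}$, any product of one such power for each $s\in[l+1]^d$ is a shape. Hence $\rho\ge2^{l(l+1)^d}$.

## V. TRAINING BELOW THE THRESHOLD

Theorem 1(b) does not exclude that a narrower network reaches the value of (6) by adapting its filters to the data. The following lemma shows that the filters have too few degrees of freedom to repair the defect in Lemma 2(b).

**Lemma 3.** If $d\ge2$ and $f\ge3$, then $E^d\ge(\rho+d-1)\nu+2$.

*Proof.* Call the set of sites with $s_d=j$ *slice* $j$, and call a monomial *flat* if it lies in one slice. Let $\lambda\ge2$ be the largest number of divisors of a flat monomial of level $L-1$. Every monomial of that level has extents at most $R-f\le R-3$.

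*Step 1: $\rho\le\lambda E$.* At most $E$ shapes have extent less than $R-1$ in direction $d$. Let $\mu$ be any other shape, written as a product of two monomials of level $L-1$. One factor meets slice $0$, so it avoids slices $R-2$ and $R-1$.

Move everything in slice $R-1$ down to slice $R-2$. The result is a shape $\mu'$ of the first kind. Its part in slice $R-2$ divides the image of the other factor, so it is flat and has level $L-1$. The shape $\mu$ is determined by $\mu'$ and a nonconstant divisor of that part. Each $\mu'$ therefore arises at most $\lambda-1$ times, which gives $\rho\le\lambda E$.

*Step 2: a lower bound on $E$.* Let $\Omega=[R-1]\times[R]^{d-1}$. Call a monomial in $\Omega$ *anchored* if it meets each face $s_k=R-1$, $k=2,\dots,d$. The shape $\mu_i$ has $e_{i1}$ anchored translates, so there are exactly $E$ anchored monomials of level $L$.

Let $T$ be the number of anchored monomials of level $L-1$ that lie in slices $R-2$ and $R-1$. Multiply each of them by each nonconstant monomial of level $L-1$ in $\Omega$ that avoids these two slices. The products are distinct, anchored and of level $L$.

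A nonconstant monomial of level $L-1$ has $p_k\ge3$ possible positions in direction $k$ within $[R]^d$. The fraction of its translates allowed as the second factor is
$$\frac{(p_1-1)(p_d-2)}{p_1p_d}\ge\frac29.$$
Hence $E\ge2\nu T/9$. Together with Step 1, this gives
$$E^2\ge\frac{2T}{9\lambda}\,\rho\nu.\tag{12}$$

Let $\gamma=\prod_sx_s^{g_s}$ be flat, of level $L-1$, with $\prod_s(g_s+1)=\lambda$. Place it in slice $R-2$ so that its smallest first coordinate is $0$ and its largest $k$-th coordinate is $R-1$ for $1<k<d$.

*Step 3: $d\ge3$.* Moving a nonconstant divisor of $\gamma$ up one slice shows that $T\ge\lambda-1\ge\lambda/2$. Thus $E^2\ge\rho\nu/9$. Both $E$ and $\rho$ are nondecreasing in $L$, so (4) gives $E\ge53$ and $\rho\ge d$. Therefore $E^d\ge5\rho\nu$, which suffices.

*Step 4: $d=2$ and $L\ge2$.* Here $\rho\ge14$ and $\nu\ge9$, so $\frac{10}{9}\rho\nu\ge(\rho+1)\nu+2$. By (12), it suffices to show that $T\ge5\lambda$.

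If $L=2$, then $\lambda=4$. Consider only the first four columns and pairs of columns at distance at most 2. The upper slice contains 4 variables and 9 products, and 14 products have one factor in each slice. Thus $T\ge27$.

If $L\ge3$, a product of four consecutive variables shows that $\lambda\ge16$. Let $G$ be the set of monomials obtained by taking a divisor of $\gamma$ and moving a nonconstant part of it up one slice. Since $1+g/2\ge\sqrt{1+g}$,
$$|G|=\prod_s\binom{g_s+2}{2}-\lambda\ge\lambda\big(\sqrt\lambda-1\big)\ge3\lambda.$$
Each member that avoids column $0$ extends in at least two ways to a member that meets it. At least $2|G|/3$ members therefore meet column $0$. Translating $G$ by one column gives $|G|$ anchored monomials that avoid column $0$. Hence $T\ge5|G|/3\ge5\lambda$.

*Step 5: $d=2$ and $L=1$.* Here $\nu=f^2$ and (4) applies. For $f=3$ the claim reads $169\ge137$. For $f\ge4$, one has $\rho+1\le2f^2$ and $E\ge\frac{63}{32}f^2$, so $E^2\ge3f^4$, which suffices. ∎

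**Theorem 2.** Let $L\ge1$, $d\ge2$, $f\ge3$, $n\ge n_0$ and $1\le m<\rho+d$.

(a) The set $\Sigma_m$ lies in an algebraic subset of $\mathcal P$ of codimension at least $\Delta-m\nu\ge2$. If a unisolvent set is labelled by any $g\in\mathcal P$ outside this subset, then (6) has value zero and (2) has a positive value.

(b) There is a data set of $\dim\mathcal P-1$ samples for which (2) attains zero and the loss has a spurious valley.

*Proof.* (a) Let $\bar\Sigma$ be the Zariski closure of $\Sigma_m$. Up to an additive constant, $\sigma(u_j)=a(u_j+b/2a)^2$. Thus $\mathcal S(u)$ depends only on the lines spanned by the vectors $u_j+b/2a\in U$, and each line has $\nu$ degrees of freedom. A zero vector can be replaced by any other without shrinking $\mathcal S(u)$. By (F4) and Lemmas 2 and 3,
$$\dim\bar\Sigma\le m\nu+\dim\mathcal P-\Delta\le\dim\mathcal P-2.\tag{13}$$
On a unisolvent set the loss is a squared norm of $\hat y-g$. Since $\bar\Sigma$ is closed, (a) follows.

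(b) The data will be chosen so that their interpolants form a line that meets $\bar\Sigma$ at one point and narrowly misses it at another.

*Choice of a line.* First,
$$\dim\bar\Sigma<\dim\operatorname{span}\Sigma_m.\tag{14}$$
For $m\ge2^{L-1}$ this follows from (13) and Lemma 1(c). For smaller $m$, use $m\nu+1\le E^d\le K^d$ to obtain
$$\dim\bar\Sigma\le m\nu+mK^d+1\le2^LK^d,$$
and apply Lemma 1(c) again.

Put $D=2^L$, which bounds the degrees in $\mathcal P$. Call an element of $\mathcal P$ *regular* if it has $D$ simple real roots on the $x_0$-axis. This is an open condition. A single channel can iterate $z\mapsto2z^2-1$, so $\Sigma_m$ contains the Chebyshev polynomial of degree $D$ in $x_0$. It also contains $0$. Hence there is a nonempty open set of pairs of weight vectors whose outputs $p,q$ have a regular difference.

Suppose the line through $p$ and $q$ lay in $\bar\Sigma$ for all these pairs. This condition is a family of polynomial identities in the weights. It would therefore hold for all $p,q\in\Sigma_m$, and then for all $p,q\in\bar\Sigma$. The set $\bar\Sigma$ would be a linear space, contrary to (14). Fix $p,q\in\Sigma_m$ such that $g=p-q$ is regular and the line $\Lambda=q+\mathbb Rg$ meets $\bar\Sigma$ in a finite set.

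*Choice of inputs.* Fix a point $o$ on the $x_0$-axis with $g(o)\ne0$. Every line through $o$ close to this axis contains $D$ simple roots of $g$. Suppose that $\phi\in\mathcal P$ vanishes at all these roots. Then $\phi-\phi(o)g/g(o)$ has $D+1$ roots on each of the lines. It vanishes on an open set, so it is zero.

One can therefore select $N=\dim\mathcal P-1$ of these roots, $x^1,\dots,x^N$, such that only multiples of $g$ vanish at all of them. The function
$$F(\phi)=\sum_i\big(\phi(x^i)-q(x^i)\big)^2$$
vanishes exactly on $\Lambda$. Let $B\subset\mathcal P$ be a closed ball centered at $p$ that contains no other point of $\Lambda\cap\bar\Sigma$. By compactness, $F\ge3\delta$ on $\bar\Sigma\cap\partial B$ for some $\delta>0$.

*Perturbation.* By (13), the set $\{t(\phi-q):\phi\in\bar\Sigma,\ t\in\mathbb R\}$ has dimension less than $\dim\mathcal P$. Choose $\tilde g$ outside it and close to $g$. The line $q+\mathbb R\tilde g$ then meets $\bar\Sigma$ only at $q$, and $q\notin B$.

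Since the roots are simple, each $x^i$ moves to a nearby root $\tilde x^i$ of $\tilde g$, and the $N$ evaluations remain independent. The loss $\tilde F$ for the data $(\tilde x^i,q(\tilde x^i))$ thus vanishes exactly on $q+\mathbb R\tilde g$. If $\tilde g$ is close enough to $g$, then $|\tilde F-F|<\delta$ on $B$. Consequently,
$$\tilde F(p)<\delta,\qquad \tilde F>2\delta\ \text{ on }\bar\Sigma\cap\partial B,\qquad\min_{\bar\Sigma\cap B}\tilde F>0.$$

For these data, consider the component of $\{J<\delta\}$ that contains the weights of $p$. Its image in $\bar\Sigma$ is connected and avoids $\partial B$, so it lies in $B$. The loss is bounded away from zero on this component, while the weights of $q$ give zero loss. ∎

**Corollary 1.** Let $d\ge2$, $f\ge3$ and $n\ge n_0$. At every depth, the following are equivalent.

1. $m\ge\rho+d$.
2. Problems (2) and (6) have the same value for every data set.
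3. Some fixed $W$, completed by (11), is globally optimal for every data set.
4. Almost every $W$ has this property.
5. The loss has no spurious valley for any data set.

*Proof.* Theorem 1(a) shows that statement 1 implies the others. Theorems 1(b) and 2 show that they all fail otherwise. ∎

**Corollary 2.** Let $L=1$ and $b\ne0$. Both theorems remain true for the network of [2], which has unit-norm filters and no biases. Here $\mathcal P$ is replaced by its subspace of polynomials $a\,x^TZ^1x+b\,x^TZ^2+c\operatorname{Trace}(Z^1)$.

*Proof.* Deleting the constant term identifies this subspace with $\mathcal P$ modulo constants. For a patch $\chi$ and unit vectors $w$, the polynomials $\sigma(w^T\chi)\pm\sigma(-w^T\chi)$ span all quadratic and linear forms in $\chi$ modulo constants. Thus (8) still holds.

Each filter ranges over a connected analytic manifold of dimension $\nu-1$, so the genericity arguments and dimension bounds still apply. In Theorem 2(b), replace the Chebyshev polynomial by $\sigma(x_s)-\sigma(x_t)$ with distinct $s,t\in[K]^d$. Replace the axis by a line on which this polynomial has two simple roots. ∎

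**Remark 3 (Cases left open).** For $d=1$, $m<\rho$, $n\ge n_0$ and $K\ge\rho\nu+2$, one has $\dim\bar\Sigma\le m\nu+mK+1\le\dim\mathcal P-2$. The proof of Theorem 2 then shows that statements 2 and 5 of Corollary 1 fail. The single width $m=\rho$ is not decided here for these two statements when $d=1$. Theorem 2 also does not cover $f=2$. Theorem 1 is exact in both cases.

## VI. RESULTS

### A. Two Layers

For $3\times3$ filters, (4) gives $\rho=14$ and $E=13$. The threshold is therefore 16 filters for every image of side at least 17.

Consider $32\times32$ images, for which $\dim\mathcal P=13{,}395$. The bound of [1], which also covers regularized training, is $18{,}000$ filters. Spanning all quadratics on each patch separately takes 54. Theorem 1 shows that 16 random filters suffice.

With 15 filters the output layer alone has $13{,}501$ weights, which exceeds $\dim\mathcal P$. However, $\Delta=183$ and $m\nu=135$. Even when the filters are trained, the functions computed by the network lie in a set of codimension at least 48.

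### B. Three Layers

Let $L=2$ and $f=3$. Call two sites *close* if each coordinate differs by at most 2. All extents of a shape are at most 4. A cubic shape must contain a close pair, and a quartic shape must split into two close pairs.

In one dimension, up to translation, there are 39, 25 and 19 ordered triples of extent at most 4 with one, two and three prescribed close pairs. There are 165, 85 and 65 such quadruples with one, two and three prescribed splittings. These conditions factor over the $d$ coordinates. Inclusion-exclusion and Burnside's lemma give
$$\begin{aligned}\rho={}&1+\frac{9^d+1}{2}+\frac{3\cdot39^d-3\cdot25^d+19^d+3\cdot9^d+2}{6}\\
&+\frac{3\cdot165^d-3\cdot85^d+65^d+6(39^d+25^d-19^d)+3\cdot9^d+8\cdot5^d+6}{24}.\end{aligned}$$
For a scalar time series this gives $\rho=48$. A 3-layer identification model with a sufficiently long input window can therefore be trained globally by (11) with 49 fixed filters per layer, and not with 48. Table I lists the multidimensional thresholds.

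**Table I.** Exact number of filters per layer for $f=3$.

| Network | $d=2$ | $d=3$ |
|---|---|---|
| 2 layers | 16 | 67 |
| 3 layers | 3734 | 537,071 |

## VII. CONCLUSIONS

Least squares training extends to quadratic convolutional networks of any depth and dimension, and for large inputs it requires exactly $\rho+d$ filters per layer. For multidimensional inputs and filters of side at least 3, this is also the width at which the network fills its linear model and loses its spurious valleys. The threshold does not depend on the number of samples, but it grows as $\exp\Theta(L^{d+1})$ with the depth. Below it, these guarantees can only be recovered by restricting the data or changing the architecture.

## REFERENCES

[1] B. Bartan and M. Pilanci, "Neural spectrahedra and semidefinite lifts: Global convex optimization of polynomial activation neural networks in fully polynomial-time," arXiv:2101.02429, 2021.

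[2] Z. Yetman Van Egmond and L. Rodrigues, "Least squares training of quadratic convolutional neural networks with applications to system theory," arXiv:2411.08267, 2024.

[3] J. Kileel, M. Trager, and J. Bruna, "On the expressive power of deep polynomial neural networks," in *NeurIPS*, 2019.

[4] K. Dao and J. I. Rodriguez, "Minimal filling architectures for polynomial neural networks," arXiv:2605.09609, 2026.

[5] V. Shahverdi, G. L. Marchetti, and K. Kohn, "On the geometry and optimization of polynomial convolutional networks," in *AISTATS*, 2025.

[6] Y. Hendi, D. Persson, and M. Larfors, "The geometry of polynomial group convolutional neural networks," arXiv:2603.29566, 2026.

[7] L. Venturi, A. S. Bandeira, and J. Bruna, "Spurious valleys in two-layer neural network optimization landscapes," arXiv:1802.06384, 2018.

[8] Y. Arjevani, J. Bruna, J. Kileel, E. Polak, and M. Trager, "Geometry and optimization of shallow polynomial networks," arXiv:2501.06074, 2025.

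[9] Q. Nguyen and M. Hein, "Optimization landscape and expressivity of deep CNNs," in *ICML*, 2018.

[10] D. Li, T. Ding, and R. Sun, "On the benefit of width for neural networks: Disappearance of basins," *SIAM J. Optim.*, vol. 32, 2022.

[11] O. Forster, "Über die Anzahl der Erzeugenden eines Ideals in einem Noetherschen Ring," *Math. Z.*, vol. 84, 1964.

[12] K. L. Law, R. M. Fossum, and M. N. Do, "Generic invertibility of multidimensional FIR filter banks and MIMO systems," *IEEE Trans. Signal Process.*, vol. 57, 2009.

[13] R. Hartshorne, *Algebraic Geometry*. Springer, 1977.

[14] W. Fulton, *Intersection Theory*, 2nd ed. Springer, 1998.

[15] R. Lazarsfeld, *Positivity in Algebraic Geometry I*. Springer, 2004.

[16] J. Bochnak, M. Coste, and M.-F. Roy, *Real Algebraic Geometry*. Springer, 1998.
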